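# ON THE ESTIMATION OF A SUPPORT CURVE WITH ROUGH SHARPNESS AND A SMOOTH SECOND-ORDER TERM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A density on $\mathbb R^{d+1}$ vanishes above the graph of a function $g$ of Hölder smoothness $\tau$. At small depth $u$ below the graph it equals $a(x)u^{\alpha(x)}\{1+b(x,u)u^\gamma+O(u^{\gamma'})\}$, where $\gamma'\ge\gamma>0$, $1\le\alpha\le\alpha_0$ and $\alpha_0>1$. We find the exact order of the minimax risk for estimating $g$ at a point when $b$ has Hölder smoothness $s\ge0$ in $x$. The function $a$ need only be bounded away from zero and infinity, and the unknown sharpness $\alpha$ need only be Hölder continuous of some positive order. For $s=0$ and $d=1$ the rate is the lower bound of Hall, Nussbaum and Stern. Whenever $s>0$ and $\gamma'>\gamma$, it is faster by a power of the sample size. The estimator is tuned using the parameters of the class. A second version does without $s$ and $\gamma'$, at the cost of a squared logarithm.

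**KEYWORDS.** Convergence rate, endpoint, exponential tilting, frontier, minimax risk, support.

**SHORT TITLE.** Rough sharpness

**AMS SUBJECT CLASSIFICATION.** Primary 62G05, 62G32; Secondary 62C20.

## 1. INTRODUCTION

How well an endpoint can be located depends on what is known about the density near it. Suppose that at distance $u$ from the endpoint the density is $au^\alpha\{1+O(u^\gamma)\}$, with $\alpha>1$. The sample maximum then has error of size $n^{-1/(\alpha+1)}$. A growing number of order statistics gives the better rate $n^{-D}$, where $D=(1+\gamma)/(\alpha+2\gamma+1)$; see Hall (1982) and Csörgő and Mason (1989).

With a $d$-variate covariate the endpoint becomes a support curve, or surface, $y=g(x)$. Estimators built from local extremes have been studied by Härdle, Park and Tsybakov (1995), Hall and Van Keilegom (2009) and Jirak, Meister and Reiß (2014). For $g$ of smoothness $\tau$ their rates have the form $n^{-\tau/\{(\alpha+1)\tau+d\}}$, which makes no use of $\gamma$.

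Hall, Nussbaum and Stern (1997), henceforth HNS, brought second-order information into this problem. Their lower bound is the case $d=1$ of

$$n^{-\rho_0},\qquad \frac1{\rho_0}=2+\frac d\tau+\frac{\alpha-1}{1+\gamma}.\tag{1.1}$$

They attained it when $\alpha>2$, $1<\tau\le1+\gamma/(\gamma+2)$, and $a$ and $\alpha$ are as smooth as $g$. Other estimators for varying sharpness are due to Gijbels and Peng (2000) and Girard, Guillou and Stupfler (2013, 2014). Theorem 2 of the last paper yields (1.1) up to a logarithm, in any dimension, when $\tau\le1$ and $\alpha$ is as smooth as $g$. That paper and HNS are the closest work known to us.

The lower bound (1.1) comes from a narrow bump in $g$ which is hidden by an equally narrow change in the second-order term. We show that any Hölder regularity of that term along the curve permits a faster rate, provided what remains is of higher order, and we determine the rate exactly. It is obtained by multiplying the last term of (1.1) by $1-\sigma/\tau$, where $\sigma$, defined at (2.3), is the usable part of that regularity. A logarithmic factor appears in one critical case. The result holds for all $d$, all $\tau>0$ and every upper bound $\alpha_0>1$ on the sharpness, and the rate does not depend on the Hölder exponent of $\alpha$.

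When the law of $g(X)-Y$ does not involve $X$, the curve is the regression mean plus a constant, as Hall and Van Keilegom (2009) observe. Martins-Filho and Yao (2007) likewise separate the shape of a frontier from its position. Our model has no such constant. Instead we locate the curve using a narrow window and data well inside the support, and then remove the bias in stages, moving towards the boundary through ever wider windows. Telescoping sums of this kind are familiar from multilevel Monte Carlo (Giles, 2008).

There are two obstacles. Depth is measured from the unknown curve, and we deal with this by a contracting iteration. More seriously, the bias of the usual endpoint estimators involves $\alpha(x)$, so it is rough whenever $\alpha$ is, however smooth $b$ may be. We construct a statistic whose leading bias involves neither $a$ nor $\alpha$ (Lemma 4.3). It uses exponential tilting to match moments, as in Csiszár (1975) and Deville and Särndal (1992). Making an estimating equation insensitive to a nuisance parameter to high order is an idea found in Waterman and Lindsay (1996).

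Section 2 defines the estimator and states its properties. Section 3 proves the matching lower bound, and Section 4 proves the results of Section 2.

## 2. THE ESTIMATOR AND ITS MAIN PROPERTIES

**2.1 METHODOLOGY.** Put $\mathcal I=[-1,1]^d$. For $s>0$, let $l$ be the largest integer less than $s$. Write $\|F\|_s$ for the maximum of the suprema on $\mathcal I$ of the derivatives of $F$ of orders $0,\dots,l$ and the Hölder constants, with exponent $s-l$, of those of order $l$. Put $\|F\|_0=\sup|F|$.

We observe independent pairs $(X_i,Y_i)$, $1\le i\le n$, with density $f$. For $x\in\mathcal I$ we assume that $f(x,y)=0$ when $y>g(x)$, and that

$$f(x,g(x)-u)=a(x)u^{\alpha(x)}\{1+r(x,u)\},\qquad r(x,u)=b(x,u)u^\gamma+c(x,u)u^{\gamma'},\tag{2.1}$$

for $0<u\le1/L$. All functions are measurable, and

$$\begin{gathered}\|g\|_\tau\le L,\qquad L^{-1}\le a\le L,\qquad 1\le\alpha\le\alpha_0,\qquad\|\alpha\|_\kappa\le L,\\ \sup_u\|b(\cdot,u)\|_s\le L,\qquad |c|\le L.\end{gathered}\tag{2.2}$$

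Here $\tau>0$, $s\ge0$, $0<\kappa\le1$, $\alpha_0>1$, $0<\gamma<\infty$ and $\gamma\le\gamma'\le\infty$. The value $\gamma'=\infty$ means that the term in $c$ is absent. We take $L\ge\max(4,2^d,\alpha_0)$ and call the class $\mathcal F$. No regularity in $u$ is required.

Define

$$s_*=\frac{d(1+\gamma)}{\alpha_0-1},\qquad \tau_*=\tau\Big(1-\frac{1+\gamma}{1+\gamma'}\Big),\qquad\sigma=\min(s,s_*,\tau_*),\tag{2.3}$$

$$\frac1\rho=2+\frac d\tau+\frac{\alpha_0-1}{1+\gamma}\Big(1-\frac\sigma\tau\Big),\qquad
\delta_n=\begin{cases}n^{-\rho}(\log n)^{1-\rho}&\text{if }s=s_*\le\tau_*,\\ n^{-\rho}&\text{otherwise.}\end{cases}\tag{2.4}$$

We call $s=s_*\le\tau_*$ the *critical case*. Let $q=\lceil\tau\rceil$. Replacing a value $s>q+1$ by $q+1$ does not alter $\delta_n$, so in constructing and analysing the estimator we suppose $s\le q+1$. The construction is for large $n$.

*Starting values.* Put

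$$\nu_1=\min\Big\{\frac{\min(\tau,1)}{4d},\frac1{4(\alpha_0+1)}\Big\},\qquad \nu_2=\tfrac14\min\Big(\nu_1,\nu_1\gamma,\frac\kappa{2d}\Big),\qquad k=\lceil1/\nu_2\rceil .$$

Using the first half of the sample, divide $\mathcal I$ into equal cubes $Q$ with side of order $n^{-1/(4d)}$. On $Q$, let $g_{\rm init}$ be the largest $Y_i$ with $X_i\in Q$. Let $n_Q(u)$ count the points with $X_i\in Q$ and $g_{\rm init}(X_i)-Y_i\le u$. On $Q$ put

$$\tilde\alpha=\log_2\{n_Q(2n^{-\nu_1/2})/n_Q(n^{-\nu_1/2})\}-1,$$

truncated to $[1,L]$. Arbitrary values in $[1,L]$ are used on empty cubes.

*A local statistic.* Let $\mathcal P_q$ denote the polynomials in $z\in\mathbb R^d$ of degree at most $q$. For $1\le v\le2$ define

$$\mathcal H_1=\operatorname{span}\{(\log v)^l:0\le l<k\},\qquad \mathcal H_2=\operatorname{span}\{v^{-1},\ (\log v)^l:0\le l\le2k-2\},$$

$$\mathcal V=\mathcal P_{2q}\otimes\mathcal H_1+\mathcal P_q\otimes\mathcal H_2 .\tag{2.5}$$

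Let $\Phi$ be a column vector of basis functions of $\mathcal V$. For $T\in\mathcal V$, let $\Lambda(T)$ be the coefficient of $v^{-1}$ in $T(0,v)$. Fix an infinitely differentiable probability density $\chi$ supported in $[5/4,7/4]$.

Take a point $x_0\in\mathcal I$, a depth $u$, a bandwidth $h\le1$, a trial curve $\tilde g$ and a block of $N$ observations. Put $W=\{x\in\mathcal I:|x-x_0|_\infty\le h\}$ and $\mathcal W=(W-x_0)/h$. For $X_i\in W$ set

$$z_i=\frac{X_i-x_0}h,\qquad v_i=\frac{\tilde g(X_i)-Y_i}u,\qquad\mu_i=\frac{\chi(v_i)\,(uv_i)^{-\tilde\alpha(X_i)}}{Nh^du},$$

with $\mu_i=0$ if $X_i\notin W$ or $\chi(v_i)=0$. Let $\hat\mu$ place mass $\mu_i$ at $(z_i,v_i)$, and let $\pi$ be the measure $\chi(v)\,dz\,dv$ on $\mathcal W\times[1,2]$. Writing $\mu(F)=\int F\,d\mu$, define

$$\hat T=\operatorname*{argmin}_{T\in\mathcal V}\{\hat\mu(e^{-T})+\pi(T)\},\qquad B(u,h;\tilde g)=u\,\Lambda(\hat T).\tag{2.6}$$

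If this convex problem has no unique solution, put $B=0$.

To motivate (2.6), suppose that $\tilde g$ is too high by $e$. The intensity of $v_i$ is then roughly proportional to $(v-e/u)^\alpha\approx v^\alpha\exp\{-\alpha e/(uv)\}$, so $B$ estimates $-\alpha e$. The powers of $\log v$ absorb the error in $\tilde\alpha$.

*One update.* Given depths $u_j=2^{-j}u_0$ and bandwidths $h_j$, $0\le j\le J$, let $W_j$ be the corresponding windows. Let $\bar g$ be the $L^2(W_0)$ projection of $\tilde g$ on the polynomials of degree at most $q$. The updated value at $x_0$ is

$$\bar g(x_0)+\frac1{\tilde\alpha(x_0)}\Big[B(u_0,h_0;\bar g)+\sum_{j=1}^J\big\{B(u_j,h_j;\tilde g)-B(u_{j-1},h_j;\tilde g)\big\}\Big].\tag{2.7}$$

Divide $\mathcal I$ into equal cubes with side of order $n^{-1/\min(\tau,1)}$. The updated curve is constant on each, with the value (2.7) computed at the centre.

*Tuning.* With $\delta=\delta_N$, put $p_j=\delta^{1-\sigma/\tau}2^{-j(1+\gamma)}$, and let $J$ be the largest $j$ for which $p_j\ge\delta$. Take $h_0=\delta^{1/\tau}$ and $u_j=u_*p_j^{1/(1+\gamma)}$, where $u_*\le1/(2L)$ is a small constant fixed in Section 4. For $1\le j\le J$ take

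$$h_j=\begin{cases}h_0(p_0/p_j)^{1/s'},\quad s'=(\sigma+s_*)/2,&\text{if }\sigma<s_*,\\ (\delta/p_j)^{1/s'},\quad s'=(s+s_*)/2,&\text{if }\sigma=s_*<s,\\ \{\delta/(p_j\log N)\}^{1/s}&\text{in the critical case.}\end{cases}\tag{2.8}$$

*Iteration.* Let $m_0=\lfloor\nu_1\log_2n\rfloor$ and $m_1=\lfloor\log_2n\rfloor-2$. From the second half of the sample take disjoint blocks of sizes $N=2^m$, $m_0<m\le m_1$. Starting from $\hat g_{m_0}=g_{\rm init}$, obtain $\hat g_m$ by updating $\hat g_{m-1}$ with block $m$. The estimator $\hat g$ is $\hat g_{m_1}$ truncated to $[-L,L]$.

**2.2 THEORETICAL RESULTS.** Throughout, $K$ denotes a constant depending only on the parameters of $\mathcal F$.

**Theorem 2.1.** *For all parameter values allowed after (2.2), and all large $n$,*

$$\sup_{f\in\mathcal F}\ \sup_{x\in\mathcal I}E\{\hat g(x)-g(x)\}^2\le K\delta_n^2 .$$

Theorem 3.1 shows that no estimator has a better order at any point. Thus $\delta_n$ is the exact minimax rate.

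A normal limit follows from slight undersmoothing. Fix $x_0\in\mathcal I$, and let $\omega_n\to\infty$ with $\omega_n^2\le\log n$. Let $\hat g^\dagger$ be (2.7), computed at $x_0$ in the last update, with $h_0$ alone replaced by the solution $h$ of $Nh^du_0^{\alpha_0-1}=(\omega_n\delta_n)^{-2}$. In terms of the quantities defining $B(u_0,h;\bar g)$, put

$$\hat\phi=\Lambda(\Phi)^{\sf T}\hat\mu(\Phi\Phi^{\sf T}e^{-\hat T})^{-1}\Phi,\qquad {\rm se}^2=\frac{u_0^2}{\tilde\alpha(x_0)^2}\sum_i\mu_i^2\,(\hat\phi e^{-\hat T})^2(z_i,v_i),$$

with ${\rm se}=1$ if this is undefined.

**Theorem 2.2.** *If $f\in\mathcal F$ and $\alpha(x_0)=\alpha_0$, then $\{\hat g^\dagger-g(x_0)\}/{\rm se}$ is asymptotically ${\rm N}(0,1)$, and ${\rm se}/(\omega_n\delta_n)$ is bounded away from zero and infinity in probability.*

The gain over (1.1) does not require knowing that $b$ is smooth.

**Theorem 2.3.** *There is an estimator $\check g$, depending on $d,\tau,\kappa,\alpha_0,\gamma,L$ but not on $s$ or $\gamma'$, such that for every $s\ge0$ and $\gamma'\in[\gamma,\infty]$, and all large $n$,*

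$$\sup_{f\in\mathcal F}E\sup_{x\in\mathcal I}\{\check g(x)-g(x)\}^2\le Kn^{-2\rho}(\log n)^4 .$$

**Remark 2.1:** *The regimes.* If $s=0$ or $\gamma'=\gamma$, then $\rho$ is the exponent (1.1) with $\alpha=\alpha_0$. Otherwise it is strictly larger, and it increases with $s$ until $s=\min(s_*,\tau_*)$. When $\sigma=s_*$ we have $\rho=D$, the exponent for a single endpoint. When $\sigma=\tau_*$ we obtain (1.1) with $\gamma'$ in place of $\gamma$. For $\gamma'=\infty$ this is the ordinary regression exponent $\tau/(2\tau+d)$.

For example, take $d=1$, $\tau=2$, $\alpha_0=\gamma=3$ and $\gamma'=\infty$. Remark 2.2 of HNS gives $n^{-8/25}$ for their estimator. The minimax rates are as follows.

| $s=0$ | $s=1$ | $s=2$ | $s>2$ |
|---|---|---|---|
| $n^{-1/3}$ | $n^{-4/11}$ | $n^{-2/5}(\log n)^{3/5}$ | $n^{-2/5}$ |

**Remark 2.2:** *The model in Theorem 2.1 of HNS.* There the density at depth $u$ is $a(x)u^{\alpha(x)}+\{b(x)+o(1)\}u^{\beta(x)}$, with $b$ and $\beta$ Hölder continuous, of order $s\le1$ say. Suppose that the $o(1)$ is uniformly $O(u^\epsilon)$ for some $\epsilon>0$, and put $\gamma_0=\beta(0)-\alpha(0)$. For small $\iota>0$, conditions (2.1) and (2.2) hold on a rescaled neighbourhood of 0 with

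$$\alpha_0=\alpha(0)+\iota,\qquad\gamma=\gamma_0-2\iota,\qquad\gamma'=\gamma_0-\iota+\epsilon,$$

because $u^\iota|\log u|$ is bounded. As $\iota\to0$, $\sigma$ stays away from zero. So in that model the rate (1.1) is beaten by a power of $n$.

**Remark 2.3:** *The class in Theorem 2.2 of HNS.* That theorem uses the exponents at the point of estimation. If $\sigma=0$, all our cells and windows are polynomially small. The proof then applies unchanged with $\mathcal I$ replaced by the cube of half-side $(\log n)^{-1/\kappa}$ about 0, where $\kappa$ is a Hölder exponent for both $\alpha$ and $\beta$. On this cube, for $n^{-1}\le u\le1$,

$$u^{\alpha(x)}\asymp u^{\alpha(0)},\qquad \sup_{u'\le u}|r(x,u')|=O(u^{\gamma_0}).$$

Taking $b=0$, $\alpha_0=\alpha(0)$ and $\gamma=\gamma'=\gamma_0$, these are the only forms in which the bounds $\alpha\le\alpha_0$ and $|c|\le L$ are used. The bound on $|g|$ itself is needed only for the final truncation. Hence, for given $\alpha(0)$ and $\gamma_0$, their bound in probability holds for our untruncated estimator, with $\alpha>2$ weakened to $\alpha>1$ and with no upper limit on $\tau$.

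**Remark 2.4:** *Limitations.* The parameters $\tau,\gamma,\alpha_0,\kappa$ and $L$ are taken as known. We do not claim that the logarithm in Theorem 2.3 is the best possible. The integer $k$ is large, and we make no claim about performance in samples of moderate size.

## 3. BEST POSSIBLE CONVERGENCE RATE

**Theorem 3.1.** *For each $x_0\in\mathcal I$ and all large $n$,*

$$\inf_{\tilde g}\ \sup_{f\in\mathcal F}P\{|\tilde g(x_0)-g(x_0)|\ge\delta_n/K\}\ge\tfrac14 ,$$

*where the infimum is over all estimators. This holds even if $a\equiv2^{-d}(\alpha_0+1)$ and $\alpha\equiv\alpha_0$ are known.*

Like HNS, who follow Donoho and Liu (1991), we compare two densities in the Hellinger distance, $H^2(f_0,f_1)=\int(f_0^{1/2}-f_1^{1/2})^2$. The critical case requires bumps of many widths, each hidden from a different depth onwards.

Put $a_0=2^{-d}(\alpha_0+1)$, and let $f_0(x,-u)=a_0u^{\alpha_0}$ on $\mathcal I\times(0,1)$. Then $f_0\in\mathcal F$, with support curve 0.

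**Lemma 3.1.** *There is $\epsilon_0>0$ with the following property. Let $u_0\le1/4$ and $u_j=2^{-j}u_0$, and let $\theta_0,\dots,\theta_J$ be smooth nonnegative functions whose sum $\Theta$ satisfies $\|\Theta\|_\tau\le1$ and $\Theta\le\epsilon_0u_J$. Assume one of the following:*

*(a) $\|\theta_j\|_s\le\epsilon_0u_j^{1+\gamma}$ for all $j$;*

*(b) $J=0$, $\gamma'<\infty$ and $\theta_0\le\epsilon_0u_0^{1+\gamma'}$;*

*(c) $J=0$ and $u_0=1/4$.*

*Then some $f_1\in\mathcal F$ has support curve $\Theta$, the same $a$ and $\alpha$ as $f_0$, and*

$$H^2(f_0,f_1)\le K\sum_{i\le j}u_j^{\alpha_0-1}\int\theta_i\theta_j .\tag{3.1}$$

*Proof.* Let $\Psi$ be smooth and nondecreasing, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Define

$$Q_x(u)=u-\sum_j\theta_j(x)\Psi(u/u_j).$$

For small $\epsilon_0$ we have $\frac12\le Q_x'\le1$, and $Q_x$ maps $(0,1+\Theta(x))$ onto $(0,1)$. Hence

$$f_1(x,\Theta(x)-u)=a_0Q_x(u)^{\alpha_0}Q_x'(u),\qquad x\in\mathcal I,\quad0<u<1+\Theta(x),$$

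defines a density. It has the form (2.1) with $1+r=(1-A_1)^{\alpha_0}(1-A_2)$, where

$$A_1=u^{-1}\sum_j\theta_j\Psi(u/u_j),\qquad A_2=\sum_j\theta_ju_j^{-1}\Psi'(u/u_j).$$

In both sums $\theta_j$ appears only if $u_j<u$, and then with coefficient at most $K/u$.

In case (a), summing a geometric series gives $\|A_i(\cdot,u)\|_s\le K\epsilon_0u^\gamma$. The Hölder space is a Banach algebra, so the binomial series gives $\|r(\cdot,u)\|_s\le K\epsilon_0u^\gamma$, and we take $c=0$. In case (b) we have $|r|\le K\epsilon_0u^{\gamma'}$, and take $b=0$. In case (c), $r=0$ for $u\le1/L$. Thus $f_1\in\mathcal F$.

Next, $f_0(x,\Theta-u)=a_0(u-\Theta)_+^{\alpha_0}$ for $u<1+\Theta$. With $\Xi=\sum_{j:\,u<2u_j}\theta_j$ we have

$$0\le Q_x(u)-(u-\Theta)_+\le\Xi,\qquad u/2\le Q_x(u)\le u,\qquad|Q_x'(u)-1|\le K\Xi/u .$$

Since $1-y^{\alpha_0/2}\le K(1-y)$ on $[0,1]$, it follows that $|f_1^{1/2}-f_0^{1/2}|\le Ku^{\alpha_0/2-1}\Xi$. Squaring and integrating gives (3.1), because $\alpha_0>1$. ∎

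*Proof of Theorem 3.1.* Let $\varphi$ be smooth and supported in $[-1,1]^d$, with $0\le\varphi\le1=\varphi(0)$. For a small constant $\iota$, and numbers $\epsilon$, $h_j\le1$ and $p_j\in[\epsilon,1]$ specified below, take

$$\theta_j(x)=\iota\epsilon\,\varphi\{(x-x_0)/h_j\},\qquad u_j=\tfrac14p_j^{1/(1+\gamma)} .$$

Then $\|\theta_j\|_s\le K\iota\epsilon h_j^{-s}$, similarly with $\tau$ for $s$, and $u_j^{\alpha_0-1}\le p_j^{d/s_*}$.

Outside the critical case take $J=0$ and $\epsilon=\delta_n$. If $\sigma=s_*$, choose $h_0=1$ and $p_0=\epsilon$, so that (a) holds. Otherwise choose $h_0=\epsilon^{1/\tau}$ and $p_0=\epsilon^{1-\sigma/\tau}$. Then (a) holds if $\sigma=s$, (b) holds if $\sigma=\tau_*<\tau$, and (c) holds if $\sigma=\tau_*=\tau$. In each instance the conditions on $\Theta$ hold for small $\iota$, and

$$H^2\le K\iota^2\epsilon^2h_0^dp_0^{d/s_*}=K\iota^2\epsilon^{1/\rho}=K\iota^2/n .$$

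In the critical case take $\epsilon=(n\log n)^{-\rho}$, $p_j=\epsilon^{1-s/\tau}2^{-j(1+\gamma)}$ and $h_j=(\epsilon/p_j)^{1/s}$. Let $J$ be the largest $j$ with $p_j\ge\epsilon$, so that $J\asymp\log n$. Condition (a) holds. The $h_j$ increase geometrically from $h_0=\epsilon^{1/\tau}$, so $\|\Theta\|_\tau\le K\iota$. Also $\Theta\le(J+1)\epsilon=o(u_J)$. Since $1/\rho=2+d/s$,

$$H^2\le K\iota^2\epsilon^2\sum_{i\le j}h_i^dp_j^{d/s}=K\iota^2\epsilon^{1/\rho}\sum_{i\le j}(p_j/p_i)^{d/s}\le K\iota^2/n .$$

In all cases $\Theta(x_0)=\iota\epsilon(J+1)\asymp\delta_n$. The total variation distance between the two sample laws is at most $n^{1/2}H\le\frac12$ for small $\iota$. So under one of them any estimator errs by at least $\Theta(x_0)/2$ with probability at least $\frac14$. ∎

## 4. PROOFS OF THEOREMS 2.1–2.3

Constants $C$, and those implied by $O(\cdot)$ or by the word "bounded", do not depend on $u_*$, $s$, $\gamma'$ or the tuning. Constants $K$ may do so. All bounds are uniform in $f\in\mathcal F$ and $x_0\in\mathcal I$, for $u_*$ small and $n$ large.

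Put $\Delta=\alpha-\tilde\alpha$ and $\eta=(\log n)^{-3}$, and write ${\rm av}_W$ for the Lebesgue average over $W$. The procedure computes only polynomially many statistics. Fix $A$ so that their number is at most $n^{A-3}$.

**Lemma 4.1.** *With probability at least $1-n^{-A}$,*

$$\sup|g_{\rm init}-g|\le Cn^{-\nu_1},\qquad\sup|\Delta|\le n^{-\nu_2}.\tag{4.1}$$

*Proof.* For small $u$,

$$P\{X\in Q,\ g(X)-Y\le u\}=\{1+O(u^\gamma)\}\int_Q\frac{a(x)u^{\alpha(x)+1}}{\alpha(x)+1}\,dx .\tag{4.2}$$

For $u\ge n^{-\nu_1}$ this is at least $n^{-1/2}/C$. So, except with probability at most $n\exp(-n^{1/2}/C)$, every cube contains a point of depth at most $n^{-\nu_1}$. The oscillation of $g$ on a cube is $O(n^{-\nu_1})$, and the first bound follows.

Given that bound, $n_Q(u)$ lies between the binomial counts corresponding to (4.2) at depths $u\pm Cn^{-\nu_1}$. Take $u=n^{-\nu_1/2}$ and twice that value. By Bernstein's inequality, all these counts are within a factor $1\pm n^{-1/5}$ of their means, except with probability $o(n^{-A})$. The ratio of the integrals in (4.2) at $2u$ and $u$ is a weighted average of $2^{\alpha(x)+1}$ over $Q$. Therefore

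$$|\Delta|\le C\big(n^{-\nu_1/2}+n^{-\gamma\nu_1/2}+n^{-\kappa/(4d)}+n^{-1/5}\big)\le n^{-\nu_2}.\qquad∎$$

From now on we condition on the first half of the sample and assume (4.1).

Given a reference measure $\pi$ and a finite-dimensional space with basis vector $\Phi$, call the minimiser of $\mu(e^{-T})+\pi(T)$ the *balancing function* of $\mu$. It is characterised by

$$\mu(\Phi e^{-T})=\pi(\Phi).$$

We use three such pairs: $(\chi\,dz\,dv,\mathcal V)$, $(dz,\mathcal P_{2q})$ and $(\chi\,dv,\mathcal H_2)$. In each, the coefficient, supremum and $L^1$ norms are equivalent. The constants are uniform, because $\mathcal W$ lies in $[-1,1]^d$ and contains one of its $2^d$ orthant cubes.

**Lemma 4.2.** *(a) If $\mu=m\pi$ with $m$ bounded away from zero and infinity, the balancing function exists, is unique and is bounded. It is a Lipschitz function of $m$ in the supremum norm. If $m$ depends smoothly on a Euclidean parameter, with bounded derivatives of each order, so does the balancing function.*

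*(b) Let $\mu$ have bounded mass, let $T^\circ$ be a bounded element of the space, and put*

$$G=\mu(\Phi e^{-T^\circ})-\pi(\Phi),\qquad\Sigma=\mu(\Phi\Phi^{\sf T}e^{-T^\circ}).$$

*If $\Sigma^{-1}$ is bounded and $|G|$ is sufficiently small, the balancing function exists, is unique, and equals $T^\circ+\Phi^{\sf T}\Sigma^{-1}G+O(|G|^2)$.*

*Proof.* (a) The objective is strictly convex, and $me^{-T}+T\ge|T|-C$. So it has a unique minimiser, and comparison with $T=0$ bounds its $L^1$ norm. The Hessian there has bounded inverse. The implicit function theorem and repeated implicit differentiation give the smoothness claim. Applying it along the segment between two densities gives the Lipschitz property.

(b) Write $T=T^\circ+\Phi^{\sf T}\vartheta$. The objective is strictly convex in $\vartheta$, with gradient $-G$ and Hessian $\Sigma$ at 0, and bounded third derivatives nearby. It therefore exceeds its value at 0 on a sphere of radius $C|G|$, and has its minimum inside. At the minimum, $0=-G+\Sigma\vartheta+O(|\vartheta|^2)$. ∎

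Now fix $x_0$, $h\le1$ and $n^{-1}\le u\le u_*$, and write $x=x_0+hz$. If the trial curve were $g$ itself, $E\hat\mu$ would have $\pi$-density

$$m(z,v)=a(x)(uv)^{\Delta(x)}\{1+r(x,uv)\}.$$

The factor $a(x)(uv)^{\Delta(x)}$ is rough in $x$ but nearly polynomial in $\log v$. The other factor is rough in $v$ but nearly polynomial in $x$. The space (2.5) is chosen so that the two can be balanced separately.

**Lemma 4.3.** *There is a bounded $T^\circ\in\mathcal V$ such that*

$$\pi(\Phi me^{-T^\circ})-\pi(\Phi)=O\{u^\gamma h^s+(2u)^{\gamma'}+n^{-1}\},\tag{4.3}$$

$$me^{-T^\circ}=w(z)+O(u^\gamma+\eta).\tag{4.4}$$

*Here $w$ is bounded away from zero and infinity, and depends only on $a$, $x_0$ and $h$. Moreover $\lambda_u=\Lambda(T^\circ)$ depends only on $u$ and $b(x_0,\cdot)$, and $|\lambda_u|\le Cu^\gamma$.*

*Proof. The first factor.* Put $\bar\Delta=n^{\nu_2}\Delta$, so that $|\bar\Delta|\le1$, and note that $u^\Delta=1+O(\eta)$. For $|\theta|\le1$, let $t_\theta\in\mathcal P_{2q}$ balance the density $au^\Delta e^{\theta\bar\Delta}$ on $\mathcal W$, and put $w_\theta=au^\Delta e^{\theta\bar\Delta-t_\theta}$. Both have bounded derivatives in $\theta$, by Lemma 4.2(a). Also $w_\theta-1$ is orthogonal to $\mathcal P_{2q}$ for every $\theta$.

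Take the Taylor polynomials of $t_\theta$ and $w_\theta$ of degree $k-1$ about $\theta=0$, substitute $\theta=n^{-\nu_2}\log v$, and call the results $T_1$ and $\bar w$. Then $T_1\in\mathcal P_{2q}\otimes\mathcal H_1$ and $\bar w(z,\cdot)\in\mathcal H_1$. Since $k\nu_2\ge1$,

$$a(uv)^\Delta e^{-T_1}=\bar w+O(n^{-1}),\qquad\int_{\mathcal W}P(z)\{\bar w(z,v)-1\}\,dz=0\quad(P\in\mathcal P_{2q}).\tag{4.5}$$

Let $t\in\mathcal P_{2q}$ balance $a$ itself, and put $w=ae^{-t}$. By the Lipschitz property, $\bar w=w+O(\eta)$.

*The second factor.* Let $\bar b(x,v)$ be the Taylor polynomial in $x$ of $b(x,uv)v^\gamma$ about $x_0$, of the largest degree less than $s$ (degree 0 if $s=0$). Its coefficients are bounded, and its error on $W$ is $O(h^s)$. For $x\in\mathcal I$ and small $|\theta|$, let $t_{x,\theta}\in\mathcal H_2$ balance the density $1+\theta\bar b(x,\cdot)$ with respect to $\chi\,dv$. Put

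$$\varrho_{x,\theta}=\{1+\theta\bar b(x,\cdot)\}e^{-t_{x,\theta}}-1 .$$

Both functions have bounded derivatives in $(x,\theta)$ and vanish when $\theta=0$. So at $\theta=u^\gamma$ their $x$-derivatives of orders $0,\dots,q+1$ are $O(u^\gamma)$.

At this value of $\theta$, let $T_2$ and $\bar\varrho$ be their Taylor polynomials of degree $q$ in $x$ about $x_0$. Then $T_2\in\mathcal P_q\otimes\mathcal H_2$ and $\bar\varrho(\cdot,v)\in\mathcal P_q$. Since $h^{q+1}\le h^s$,

$$\begin{gathered}\{1+r(x,uv)\}e^{-T_2}=1+\bar\varrho+O\{u^\gamma h^s+(2u)^{\gamma'}\},\\ \int\psi(v)\bar\varrho(z,v)\chi(v)\,dv=0\quad(\psi\in\mathcal H_2).\end{gathered}\tag{4.6}$$

*The product.* Put $T^\circ=T_1+T_2$. To obtain (4.3) it suffices to show that $\bar w(1+\bar\varrho)-1$ is $\pi$-orthogonal to every $\phi\in\mathcal V$.

If $\phi\in\mathcal P_{2q}\otimes\mathcal H_1$, write this function as $(\bar w-1)+\bar w\bar\varrho$. The first term contributes zero on integrating in $z$, by (4.5). The second contributes zero on integrating in $v$, by (4.6), because $\phi\bar w$ is a polynomial in $\log v$ of degree at most $2k-2$.

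If $\phi\in\mathcal P_q\otimes\mathcal H_2$, write it as $\bar\varrho+(1+\bar\varrho)(\bar w-1)$. The first term contributes zero by (4.6). The second contributes zero by (4.5), because $\phi(1+\bar\varrho)$ is a polynomial in $z$ of degree at most $2q$.

This proves (4.3). Result (4.4) holds because $r$ and $T_2$ are $O(u^\gamma)$. Finally $\Lambda(T_1)=0$, and $T_2(0,\cdot)=t_{x_0,u^\gamma}$ is determined by $u$ and $b(x_0,\cdot)$. ∎

For a function $F$ on $W$, let $S_hF$ be the value at $x_0$ of its least-squares polynomial of degree at most $q$, with weight $w$. This operator does not depend on $u$. It reproduces polynomials of degree at most $q$, and $|S_hF|\le C\,{\rm av}_W|F|$.

For a nonrandom trial curve put $e=\tilde g-g$, and define

$$V=V(u,h)=(Nh^du^{\alpha_0-1})^{-1},\qquad R=u^{1+\gamma}h^s+(2u)^{1+\gamma'}+n^{-1},$$

$$\varepsilon=\sup_W|e|+(V\log n)^{1/2}+R .$$

**Lemma 4.4.** *If $\varepsilon\le\eta u$ then, with probability at least $1-n^{-A}$,*

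$$B(u,h;\tilde g)=u\lambda_u-S_h(\alpha e)+\sum_{i=1}^N(\xi_i-E\xi_i)+O\big(R+u^\gamma{\rm av}_W|e|+\eta\varepsilon\big).\tag{4.7}$$

*Here $\xi_i$ is a fixed function of $(X_i,Y_i)$ which vanishes unless $u<\tilde g(X_i)-Y_i<2u$, and*

$$|\xi_i|\le CV/u,\qquad NE\xi_i^2\le CV .$$

*Proof.* Let $F(z,v)$ be bounded with two bounded derivatives in $v$, and put $F_1=F\chi v^{-\tilde\alpha}$. Substituting $g(x)-y=uv$ gives

$$E\hat\mu(F)=\iint F_1(z,v+e/u)\,a\,u^\Delta v^\alpha\{1+r(x,uv)\}\,dv\,dz .$$

Only $1\le v\le2$ contributes, since $|e|/u\le\eta$. Expand $F_1$ to first order in $e/u$. In the linear term, drop $r=O(u^\gamma)$ and integrate by parts in $v$. This yields

$$E\hat\mu(F)=\pi(Fm)-u^{-1}\pi(Fm\,\alpha e/v)+u^{-1}O\big(u^\gamma{\rm av}_W|e|+\eta\varepsilon\big).\tag{4.8}$$

Let $\hat G$ and $\hat\Sigma$ be the quantities in Lemma 4.2(b) for $\hat\mu$ and $T^\circ$, and let $G$ and $\Sigma$ be their means. Put $\Sigma_w=\pi(\Phi\Phi^{\sf T}w)$. By (4.4) and (4.8), $\Sigma=\Sigma_w+O(u^\gamma+\eta)$, so $\Sigma^{-1}$ is bounded. Using (4.3) as well,

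$$u\Sigma^{-1}G=-\Sigma_w^{-1}\pi(\Phi w\,\alpha e/v)+O\big(R+u^\gamma{\rm av}_W|e|+\eta\varepsilon\big).\tag{4.9}$$

The function $\Phi^{\sf T}\Sigma_w^{-1}\pi(\Phi w\,\alpha e/v)$ is the projection of $\alpha e/v$ on $\mathcal V$ in $L^2(w\pi)$. Since $w\pi$ is a product measure, $\mathcal V$ is the orthogonal sum of $\mathcal P_{2q}\otimes\mathcal H_1$ and $\mathcal P_q\otimes(\mathcal H_2\ominus\mathcal H_1)$. Write $v^{-1}=\psi_1+\psi_2$, with $\psi_1\in\mathcal H_1$ and $\psi_2\perp\mathcal H_1$. The projection is then

$$\Pi_{2q}(\alpha e)\,\psi_1+\Pi_q(\alpha e)\,\psi_2,$$

where $\Pi_l$ projects on $\mathcal P_l$ with weight $w$. The coefficient of $v^{-1}$ is 0 in $\psi_1$ and 1 in $\psi_2$. So $\Lambda$ maps the projection to $S_h(\alpha e)$.

For the random part, $u^\Delta\asymp1$ and $\alpha\le\alpha_0$ give

$$\mu_i\le CV/u^2,\qquad NE\mu_i^2\le CVu^{-2}E\hat\mu(1)\le CV/u^2.\tag{4.10}$$

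By Bernstein's inequality, with probability at least $1-n^{-A}$, each of $\hat G$, $\hat\Sigma$ and $\hat\mu(1)$ is within

$$C\{(V\log n)^{1/2}/u+V\log n/u^2\}\le C\varepsilon/u$$

of its mean. Then $|\hat G|\le C\varepsilon/u\le C\eta$, and Lemma 4.2(b) gives

$$\hat T=T^\circ+\Phi^{\sf T}\Sigma^{-1}\hat G+O(\eta\varepsilon/u).\tag{4.11}$$

Apply $u\Lambda$ and use (4.9). We obtain (4.7) with

$$\xi_i=u\mu_i\,(\phi e^{-T^\circ})(z_i,v_i),\qquad\phi=\Lambda(\Phi)^{\sf T}\Sigma^{-1}\Phi .$$

The bounds on $\xi_i$ follow from (4.10). ∎

The next lemma treats the iteration. We state it for a general tuning, since Theorem 2.3 needs that.

**Lemma 4.5.** *Let $\bar\delta_N=N^{-\rho_1}(\log N)^{\rho_2}$, where $0<\rho_1<\frac12$ and $0\le\rho_2\le1$. Suppose that for all large $N$ the tuning has $u_j=2^{-j}u_0$, $u_0\le u_*$, $h_j\le1$, and*

$$h_0^\tau+(2u_0)^{1+\gamma'}+u_J^{1+\gamma}+\sum_{j=0}^Ju_j^{1+\gamma}h_j^s\le K\bar\delta_N,\tag{4.12}$$

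$$\sum_{j=0}^JV(u_j,h_j)\le K\bar\delta_N^2,\qquad\bar\delta_N\le KN^{-1/K}u_J .\tag{4.13}$$

*Then there are decreasing events $\mathcal E_m$, each of probability at least $1-n^{-2}$, such that for $m_0\le m\le m_1$ the error $e_m=\hat g_m-g$ satisfies*

$$\sup|e_m|\le\bar\delta_{2^m}\log n\ \text{ on }\mathcal E_m,\qquad\sup_xE\{e_m(x)^2\,1_{\mathcal E_m}\}\le K\bar\delta_{2^m}^2 .\tag{4.14}$$

*Proof.* Let $\mathcal E_{m_0}$ be the event (4.1). Since $\bar\delta_{2^{m_0}}\ge n^{-\nu_1/2}$, we have $\sup|e_{m_0}|\le\bar\delta_{2^{m_0}}$ there.

Consider stage $m$, with $N=2^m\ge n^{\nu_1}$ and $\delta=\bar\delta_N$. Condition on the earlier data and assume $\mathcal E_{m-1}$. As $\bar\delta_{N/2}\le2\delta$, the error $e=e_{m-1}$ satisfies $\sup|e|\le2\delta\log n$. Comparison with the Taylor polynomial of $g$ shows that $\bar e=\bar g-g$ satisfies

$$\sup_{W_0}|\bar e|\le C\big(h_0^\tau+{\rm av}_{W_0}|e|\big),\qquad S_{h_0}\bar e=\bar e(x_0)+O(h_0^\tau).$$

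By (4.13), $u_J\ge n^{-1}$ and $J\le K\log n$. By (4.12) and (4.13), each of the $2J+1$ statistics in (2.7) has $\varepsilon\le K\delta\log n\le\eta u_J$. So Lemma 4.4 applies to all of them. Their remainders $R+\eta\varepsilon$ sum to at most $K\delta$.

In the $j$th difference in (2.7), the two terms $S_{h_j}(\alpha e)$ cancel. The terms $u_j\lambda_{u_j}$ depend on neither the bandwidth nor the trial curve, so they telescope to $u_J\lambda_{u_J}=O(u_J^{1+\gamma})$. Since $h_0$ is polynomially small, $\alpha=\tilde\alpha(x_0)+O(\eta)$ on $W_0$. Hence

$$|S_{h_0}(\alpha\bar e)-\tilde\alpha(x_0)\bar e(x_0)|\le K\delta .$$

Combining these facts, for $x$ in the cube with centre $x_0$,

$$|e_m(x)-\mathcal Z(x_0)|\le K\delta+C\sum_{j=0}^Ju_j^\gamma\,{\rm av}_{W_j}|e_{m-1}| .\tag{4.15}$$

Here $\mathcal Z(x_0)$ is the signed total of the centred sums in (4.7), divided by $\tilde\alpha(x_0)$. The constant $C$ does not depend on $u_*$, and we now fix $u_*$ so small that

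$$C\sum_{j\ge0}(2^{-j}u_*)^\gamma\le\tfrac14 .$$

The intervals $(u_j,2u_j)$ are disjoint, so each observation gives a nonzero $\xi_i$ in at most three statistics. Thus $\mathcal Z(x_0)$ is a sum of independent centred terms, each bounded by $K\delta^2/u_J\le\delta/\log n$, and its conditional variance is at most

$$C\sum_jV(u_j,h_j)\le K\delta^2 .$$

By Bernstein's inequality, $|\mathcal Z(x_0)|\le K\delta(\log n)^{1/2}$ with probability at least $1-n^{-A}$.

Let $\mathcal E_m$ be the part of $\mathcal E_{m-1}$ on which this bound and (4.15) hold at every centre. The choice of $A$ gives $P(\mathcal E_m)\ge1-n^{-2}$. On $\mathcal E_m$,

$$\sup|e_m|\le K\delta(\log n)^{1/2}+\tfrac12\delta\log n\le\delta\log n ,$$

which is the first part of (4.14).

For the second, put $M_m=\sup_x[E\{e_m(x)^21_{\mathcal E_m}\}]^{1/2}/\bar\delta_{2^m}$. Minkowski's inequality in (4.15) gives $M_m\le K+\frac12M_{m-1}$. Since $M_{m_0}\le1$, the $M_m$ are uniformly bounded. ∎

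*Proof of Theorem 2.1.* We check (4.12) and (4.13) with $\bar\delta_N=\delta_N=\delta$. By construction,

$$h_0^\tau=\delta,\qquad p_J\asymp\delta,\qquad p_0h_0^s\le p_0h_0^\sigma=\delta .$$

Also $(2u_0)^{1+\gamma'}\le\delta$, because $\sigma\le\tau_*$, and $\delta/u_J\le K\delta^{\gamma/(1+\gamma)}$. Furthermore

$$V(u_j,h_j)\asymp N^{-1}h_j^{-d}p_j^{-d/s_*},\qquad h_0^dp_0^{d/s_*}=\delta^{1/\rho-2},$$

so $V(u_0,h_0)\le K\delta^2$. It remains to treat $j\ge1$ in the three cases of (2.8).

*Case I: $\sigma<s_*$.* Here $h_j\le\delta^{(1-\sigma/s')/\tau}\le1$, and

$$p_jh_j^s\le p_jh_j^\sigma=\delta(p_j/p_0)^{1-\sigma/s'},\qquad V(u_j,h_j)\le K\delta^2(p_j/p_0)^{d/s'-d/s_*}.$$

Both exponents are positive, so both sums are geometric.

*Case II: $\sigma=s_*<s$.* Here $h_j\le1$ and $N^{-1}\delta^{-d/s_*}=\delta^2$. Hence

$$p_jh_j^s=\delta(\delta/p_j)^{s/s'-1},\qquad V(u_j,h_j)\le K\delta^2(\delta/p_j)^{d/s_*-d/s'}.$$

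Again both exponents are positive, and $\delta/p_j\le2^{-(J-j)}$.

*Case III: the critical case.* Here $h_j\le1$, and

$$p_jh_j^s=\frac\delta{\log N},\qquad V(u_j,h_j)\asymp N^{-1}\Big(\frac{\log N}\delta\Big)^{d/s}=\frac{\delta^2}{\log N}.$$

There are at most $K\log N$ terms.

Lemma 4.5 therefore applies in every case. Since $2^{m_1}>n/8$, and truncation does not increase the error, the risk is at most $K\delta_n^2+4L^2n^{-2}$. ∎

*Proof of Theorem 2.2.* The new bandwidth $h$ is smaller than $h_0$ for large $n$, and $V=V(u_0,h)=\omega_n^2\delta_n^2$. So $\varepsilon\le K\delta_n\log n$ still holds, and the derivation of (4.15) is unchanged. By (4.14) the right side of (4.15) is $O_p(\delta_n)$. So is the part of $\mathcal Z$ that comes from the differences in (2.7). Thus

$$\hat g^\dagger-g(x_0)=\tilde\alpha(x_0)^{-1}\sum_i(\xi_i-E\xi_i)+O_p(\delta_n),$$

where the $\xi_i$ belong to $B(u_0,h;\bar g)$ and expectations are conditional on the earlier data.

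Since $\alpha(x_0)=\alpha_0$ and $h$ is polynomially small, $\mu_i\asymp Vu_0^{-2}\chi(v_i)$ for $X_i\in W$. The coefficient vector of $\phi$ is bounded away from zero, so (4.8) gives

$$NE\xi_i^2\asymp V\,E\hat\mu(\chi\phi^2)\asymp V .$$

Also $N(E\xi_i)^2\le Cu_0^2/N=o(V)$ and $|\xi_i|\le CV/u_0=o(V^{1/2})$. Lindeberg's theorem gives asymptotic normality, and Chebyshev's inequality gives $\sum\xi_i^2/(NE\xi_i^2)\to1$ in probability.

Finally, (4.11) and the bound on $\hat\Sigma-\Sigma$ show that $\hat\phi e^{-\hat T}-\phi e^{-T^\circ}\to0$ uniformly, in probability. By (4.10), $u_0^2\sum\mu_i^2=O_p(V)$. Hence $\tilde\alpha(x_0)^2\,{\rm se}^2=\sum\xi_i^2+o_p(V)$. The theorem follows because $\delta_n=o(V^{1/2})$. ∎

*Proof of Theorem 2.3.* We use the method of Lepskii (1990), in the form given by Goldenshluger and Nemirovski (1997). For $0\le t\le\min(\tau,s_*)$, let $\rho(t)$ be the exponent in (2.4) with $t$ in place of $\sigma$. Let $\hat g^{(t)}$ be the estimator tuned with $t$ for $\sigma$, with $\delta=N^{-\rho(t)}$, and with $h_j=h_0(p_0/p_j)^{1/s_*}$. It involves neither $s$ nor $\gamma'$.

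Suppose $t\le\sigma$. The calculations in the proof of Theorem 2.1, with $s'=s_*$ in Case I, give $h_j\le1$, $p_jh_j^s\le\delta$ and $V(u_j,h_j)\le K\delta^2$. So (4.12) and (4.13) hold with $\bar\delta_N=N^{-\rho(t)}\log N$, uniformly in $t$. By Lemma 4.5, with probability at least $1-n^{-2}$, the interval

$$I_t(x)=\big[\hat g^{(t)}(x)-3n^{-\rho(t)}(\log n)^2,\ \hat g^{(t)}(x)+3n^{-\rho(t)}(\log n)^2\big]$$

contains $g(x)$ for every $x$.

Restrict $t$ to multiples of $1/\log n$. Take the largest $t$ for which $\bigcap_{t'\le t}I_{t'}(x)$ is nonempty. Let $\check g(x)$ be the midpoint of that intersection, truncated to $[-L,L]$.

Let $t_0$ be the largest grid value not exceeding $\sigma$. Except with probability $Kn^{-2}\log n$, every $I_t(x)$ with $t\le t_0$ contains $g(x)$. The chosen midpoint then lies in $I_{t_0}(x)$, so

$$\sup|\check g-g|\le6n^{-\rho(t_0)}(\log n)^2 .$$

Since $\rho(\cdot)$ is Lipschitz, $n^{-\rho(t_0)}\le Kn^{-\rho}$. The exceptional event adds at most $Kn^{-2}\log n$ to the risk. ∎
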